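# A Sharp Threshold for Selecting a Regression Tree by Paired Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (1996) proposed choosing CART's final tree by the standard error of the difference between two test-set risks, with thresholds read from the normal curve. We show that no fixed threshold controls the probability of keeping irrelevant splits. Our example is a Gaussian linear model whose true tree has $K$ leaves, together with one independent nominal regressor that has many rare levels. The design depends on the sample size, and unseen levels go to the larger child. When $K$ grows slowly and the ratio of test to learning cases tends to $r$, the critical threshold is $\sqrt{2(1+r)\log K}$. Below it, irrelevant splits are kept with probability tending to one, while CART's own rule finds the true tree. We also give a corrected threshold that bounds the probability of going past a true tree in the pruning sequence, for Gaussian errors, every design and every sample size. The example, with a minimum pruning penalty, shows that this threshold cannot be multiplied by any constant less than one.

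**Key Words:** CART; Final tree; Paired standard error; Multiple comparisons; Lower bound.

## 1. INTRODUCTION

A regression tree divides the regressor space by successive splits and predicts by the mean response in each cell. The CART algorithm of Breiman, Friedman, Olshen, and Stone (1984) grows a large tree and prunes it to a nested sequence. It finds the member with the least estimated risk, and reports the smallest member whose estimated risk is within one standard error of that minimum.

Kim (1996) observed that this standard error belongs to a single risk, although the decision concerns a difference of two risks. He proposed standardizing the difference and taking the threshold from the normal curve. His analysis concerns one split in a Gaussian linear model, and he recommends the same standardization for passing from the optimal tree to the final one.

Two known effects could disturb this calibration. The first is that the smaller tree is itself estimated. Variance corrections involving the ratio of test to learning cases appear in West and McCracken (1998) and, as an approximation, in Nadeau and Bengio (2003). The second is that the optimal tree is the best of many on the test set. Jensen and Cohen (2000) discuss such multiplicity in learning algorithms. For cross-validation, Bayle, Janson, and Mackey (2026) show that paired comparison of two close fits can be invalid. Du, Liu, Li, and Guo (2026) give sharp worst-case bounds on the error of the usual cross-validation standard error.

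These results do not settle Kim's case, in which there is one independent test set and the candidates are nested least squares fits produced by CART. One might expect nesting to remove most of the multiplicity. Successive differences of nested fits are orthogonal on the learning set, so their test risks should resemble a random walk. The standardized maximum of a walk with $M$ equal-variance normal steps is only about $\sqrt{2\log\log M}$ (Darling and Erdős (1956)).

We construct an example in which this expectation fails. Every second tree in an initial part of the pruning sequence undoes the test predictions of its predecessor, and the trees in between act as independent candidates. Both effects then occur at full strength. The example uses levels that are absent from the learning set, whose effect on prediction was studied by Au (2018). We prove a matching upper bound by extending an inequality of Bakirov and Székely (2006) to correlated, shifted loss differences.

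Section 2 fixes notation, section 3 states and discusses the results, and section 4 concludes. Appendix 1 proves the lower bound and Appendix 2 the upper bound.

## 2. NOTATION

There are $N$ learning cases and $N_1\ge2$ test cases. The *gain* of a split is the decrease it produces in the learning residual sum of squares (RSS). CART repeatedly takes the split of largest gain, with ties broken in a fixed order, until no positive gain remains. An ordered regressor is split at a point, and a nominal regressor by any subset of the levels present in the node. A test case whose level is absent from a node goes to the child with more learning cases.

We identify a tree with its prediction rule. Let $d(\lambda)$ be the smallest pruned subtree minimizing

$$\mathrm{RSS}+\lambda\times(\text{number of leaves}).$$

These trees are nested and shrink as $\lambda$ increases (Breiman et al. (1984), chapter 10). The *pruning sequence* is $\{d(\lambda):\lambda\ge\lambda_0\}$, where the minimum penalty $\lambda_0\ge0$ is nonrandom. The choice $\lambda_0=0$ gives the full sequence.

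Let $R(d)$ be the mean squared error of $d$ on the test set. The *optimal tree* $\hat d$ is the smallest minimizer of $R$ in the sequence. For $x\in\mathbb R^n$ with mean $\bar x$ and sample variance $\hat V$, put $t(x)=\bar x\sqrt{n/\hat V}$, with $0/0=0$. Kim's statistic $\sqrt{N_1}IR_{dif}$ is

$$T(d,d')=t(D),$$

where $D_i$ is the squared error of $d$ minus that of $d'$ at test case $i$.

The *paired rule* with threshold $c\ge0$ selects the smallest $d$ in the sequence with $T(d,\hat d)\le c$. CART's *1-se rule* takes $c=1$ and replaces $\hat V$ by the sample variance of the losses of $\hat d$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The upper $\alpha$ point of Student's distribution with $n$ degrees of freedom is $t_{n,\alpha}$.

## 3. MAIN RESULT AND DISCUSSION

Put $H=N^{1/100}$ and $q=N^{-2/3}$, and let $K$ be an integer with $1\le K\le H$. Cases are drawn independently from

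$$Y=\beta X+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\tag{3.1}$$

where $\beta\neq0$ and $\sigma>0$ are fixed. CART is offered two regressors.

- The ordered regressor $X$ takes the value $\ell\in\{1,\dots,K\}$ with probability $p_\ell$ proportional to $1+\ell/H^2$.
- The nominal regressor $W$ equals $0$ with probability $1-q$, and is otherwise uniform on $\{1,\dots,N\}$.

The variables $X$, $W$ and $\epsilon$ are independent, so $W$ is irrelevant. The *true tree* $d_0$ has one leaf for each value of $X$ and predicts the learning mean there. Let $S$ be the number of splits on $W$ in the tree selected by the paired rule. Put

$$\lambda^\circ=\frac{\sigma^2Nq}{5K},\qquad c^*=\sqrt{2(1+r)\log K}.$$

**Theorem 3.1** In this model, let $N\to\infty$, $N_1/N\to r\in(0,\infty)$, and $0\le\lambda_0\le\lambda^\circ$.

(a) With probability tending to one, $d_0$ belongs to the pruning sequence and the 1-se rule selects it.

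(b) If $K$ and $c>0$ are fixed, then

$$\liminf P(S\ge1)\ \ge\ 1-\Phi\!\left(\frac{c}{\sqrt{1+r}}\right)^{K}.\tag{3.2}$$

(c) If $K\to\infty$, then $T(d_0,\hat d)/c^*\to1$ in probability. Suppose also that $c/c^*\to\kappa<\infty$. If $\kappa>1$, the paired rule selects $d_0$ with probability tending to one. If $\kappa<1$, then $P(S\geq 1)\to1$ and

$$\frac{\log S}{\log K}\to\big(\max\{1-\sqrt2\,\kappa,\,0\}\big)^2\quad\text{in probability.}\tag{3.3}$$

**Proof.** See Appendix 1.

Thus, as $K\to\infty$, every fixed threshold leaves $K^{1-o_p(1)}$ irrelevant splits. One could instead step back from $\hat d$ and stop before the first rejected tree, as in backward elimination. That gives a tree at least as large, so the lower bounds apply to it too.

Table 3.1 evaluates (3.2) at Kim's four thresholds. The row $K=1$ is the case of a constant regression function.

**Table 3.1.** Limiting lower bound on the probability of an irrelevant split, with $r=1$

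| | $c=1$ | $c=1.65$ | $c=1.96$ | $c=2.33$ |
|---|---|---|---|---|
| Normal tail | 0.16 | 0.05 | 0.025 | 0.01 |
| $K=1$ | 0.24 | 0.12 | 0.08 | 0.05 |
| $K=2$ | 0.42 | 0.23 | 0.16 | 0.10 |
| $K=5$ | 0.75 | 0.48 | 0.35 | 0.23 |
| $K=20$ | 1.00 | 0.93 | 0.82 | 0.64 |

The mechanism is as follows. Call a case *rare* if $W\ne0$. Within a true leaf, CART first splits off the rare learning cases in one tail, beyond about $0.61\sigma$. No test case follows them, but their removal moves the prediction for the whole leaf by about $0.33q\sigma$. The next split removes the opposite tail and moves the prediction back.

The two gains are nearly equal, and the small differences among the $p_\ell$ keep the pairs from different leaves apart. The pruning sequence therefore disturbs and restores the $K$ leaves one at a time, and the test set picks the luckiest disturbance. The 1-se rule ignores so small a change. The paired rule does not, because the size of the change cancels from $T$.

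We now show that nothing worse can happen. For a tree $d$ in the sequence, let $M(d)$ be the number of larger members. Let $\rho(d)$ be the largest ratio of test cases to learning cases among its leaves. Define

$$c_\alpha(d)=\sqrt{1+\rho(d)}\;\,t_{N_1-1,\;\alpha/M(d)},\tag{3.4}$$

with $c_\alpha(d)=\infty$ if $M(d)=0$. The *corrected rule* selects the smallest $d$ with $T(d,\hat d)\le c_\alpha(d)$.

**Theorem 3.2** Let the regressors be arbitrary. Let the errors be independent $N(0,\sigma^2)$ variables, independent of the regressors. Suppose that the regression function is constant on each cell of a fixed partition $\mathcal P$, and let $0<\alpha\le\Phi(-\sqrt3)=0.0416\ldots$. Then, for all sample sizes and every $\lambda_0\ge0$,

$$P\big(\text{the sequence contains a tree with partition }\mathcal P\text{ and the corrected rule selects a larger tree}\big)\le\alpha .$$

**Proof.** See Appendix 2.

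**Corollary 3.3** In Theorem 3.1, let $K\to\infty$ and $\lambda_0=\lambda^\circ$. Fix $\alpha$ as above and $0<\kappa<1$. With the thresholds $\kappa\,c_\alpha(d)$, the selected tree is larger than $d_0$ with probability tending to one.

**Proof.** Appendix 1 shows that $\rho(d_0)\to r$ in probability. It also shows that, with probability tending to one, $M(d_0)=2K$ and $T(d,\hat d)>N^{1/3}$ for every $d$ smaller than $d_0$. For these smaller trees $\rho(d)\le\rho(d_0)$ and $M(d)\le3K$, so they are rejected. Since $\log K=o(N_1)$, we have $t_{N_1-1,\alpha/(2K)}\sim\sqrt{2\log K}$. Hence $c_\alpha(d_0)/c^*\to1$ in probability, and $d_0$ is rejected by Theorem 3.1(c). ∎

For the full sequence, $M(d)\le N$, so in the example $c_\alpha(d_0)\le(1+o_p(1))\sqrt{2(1+r)\log N}$. With $K=\lfloor H\rfloor$, Theorem 3.1 shows that one tenth of this is necessary. The order $\sqrt{\log N}$ is therefore exact for the full sequence as well.

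## 4. CONCLUDING REMARKS

A threshold for the paired rule that is to work for all designs needs both the variance factor $1+r$ and a Bonferroni correction. Together they suffice in the sense of Theorem 3.2, and the nesting of CART's trees permits no first-order saving.

The failure concerns the structure of the reported tree. The irrelevant splits alter the test predictions by only $O_p(N^{-2/3})$. The example also relies on rare levels and on the treatment of absent levels, and it says nothing about a design held fixed as $N$ grows. Theorem 3.2 guards against going past a true tree, but does not ensure that CART produces one. We have not determined the best constant in front of $\sqrt{\log N}$ for the full sequence.

## APPENDIX 1

We prove Theorem 3.1. By rescaling, take $\sigma=1$. Throughout, $N$ is large, and implied constants do not depend on $K$, on the leaf, or on the step. We write $A\gtrsim B$ when $A/B$ is bounded below by a positive constant.

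**Lemma A.1** In a branch where only one nominal regressor is available, the gain of a child's split is almost surely less than the gain of its parent's split.

**Proof.** Let $B$ be the parent. Splitting off a union of levels $A$ has gain

$$\Gamma(A)=\frac{|A|(\bar Y_A-\bar Y_B)^2}{1-|A|/|B|}.\tag{A.1}$$

Let $G$ and $G'$ be the gains at the parent and the child. The two splits divide $B$ into three cells $A_1,A_2,A_3$, each of which could have been split off at the parent. Hence

$$G+G'=\sum_{j=1}^3|A_j|(\bar Y_{A_j}-\bar Y_B)^2=\sum_{j=1}^3\Big(1-\frac{|A_j|}{|B|}\Big)\Gamma(A_j)\le2G .$$

Equality requires $\Gamma(A_1)=\Gamma(A_2)$. For each of the finitely many possible triples, these are squares of nonproportional linear forms in the responses. Equality therefore has probability zero. ∎

**The limiting cut points.** For a standard normal $Z$, let $\psi(a,b)=E(Z\mid a<Z<b)$. This function is nondecreasing in each argument, and

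$$\frac{d}{dx}\psi(a+x,b+x)=1-\mathrm{Var}(Z\mid a+x<Z<b+x)\le1 .$$

With the convention $\infty-\infty=0$, it follows that

$$|\psi(a,b)-\psi(a',b')|\le\max\{|a-a'|,|b-b'|\}.\tag{A.2}$$

Put $b_0=\infty$, and let $b_i$ be the root in $(0,b_{i-1})$ of $2b=\psi(b,b_{i-1})$. It exists by continuity and is unique by (A.2). Define

$$\pi_i=\Phi(b_{i-1})-\Phi(b_i),\qquad a_i=2b_i\pi_i=\phi(b_i)-\phi(b_{i-1}),\qquad \gamma_i=a_i^2/\pi_i=4b_i^2\pi_i .$$

Since $\psi(0.6,\infty)>1.2$ and $\psi(0.65,\infty)<1.3$, we have $0.6<b_1<0.65$. Thus $0.257<\pi_1<0.275$ and $0.37<\gamma_1<0.47$.

On $[0,b_1]$ the density $\phi$ decreases, by a factor of less than $5/4$. For $i\ge2$ this gives

$$\tfrac25b_{i-1}\le\psi(0,b_{i-1})\le2b_i\le\tfrac12(b_i+b_{i-1}),$$

so $b_{i-1}/5\le b_i\le b_{i-1}/3$. For $i\ge2$ we then have $\pi_{i+1}\le b_i\phi(0)\le\pi_i$, and $\pi_2<1/4<\pi_1$. Consequently

$$a_{i+1}\le a_i/3,\qquad\gamma_{i+1}\le\gamma_i/9\qquad(i\ge1).\tag{A.3}$$

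Let $I$ be the first index with $b_I\le1/H$. For $i\le I+1$,

$$b_i\gtrsim H^{-1},\qquad\pi_i\gtrsim H^{-1},\qquad a_i\gtrsim H^{-2},\qquad\gamma_i\gtrsim H^{-3}.\tag{A.4}$$

**A likely event.** Let $n_\ell$ and $m_\ell$ be the numbers of learning and test cases with $X=\ell$. Let $\bar\epsilon^*_\ell$ and $\bar\epsilon_\ell$ be their mean errors. Put $s_\ell=Nqp_\ell$ and $\delta=H^{-10}$, and note that $p_\ell=(1+O(1/H))/K$. With probability tending to one, the following hold for all $\ell$.

(E1) No nonzero level of $W$ occurs twice in the combined sample. All errors are distinct and at most $\log N$ in absolute value.

(E2) The ratios $n_\ell/(Np_\ell)$ and $m_\ell/(N_1p_\ell)$, and the mean of $\epsilon^2$ over the test cases with $X=\ell$, are within $\delta$ of 1. Also $|\bar\epsilon_\ell^*|,|\bar\epsilon_\ell|\le N^{-2/5}$.

(E3) For $k=0,1,2$ and every interval $J$,

$$\Big|\frac1{s_\ell}\sum\epsilon^k\,1\{\epsilon\in J\}-\int_Jz^k\phi(z)\,dz\Big|\le\delta,$$

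where the sum is over the rare learning cases with $X=\ell$.

Indeed, a repeated nonzero level has probability $O(Nq^2)=o(1)$. The rest of (E1) follows from the normal tail bound, and (E2) from Chebyshev's inequality.

For (E3), choose $O(1/\delta)$ points, including 0, that cut the line into pieces on which $\int(1+|z|+z^2)\phi\le\delta/10$. For a half-line ending at one of these points or at $\infty$, the normalized sum is unbiased and has variance $O(1/s_\ell)$. The probability that any such sum deviates by more than $\delta/10$ is

$$O(K^2N^{-1/3}\delta^{-3})=O(N^{0.32-1/3})=o(1).$$

The sums are monotone between consecutive points, and (E3) follows. From now on we assume (E1)–(E3).

**The top of the tree.** Consider a node formed by splits on $X$ alone. By (E2), any split of it on $X$ has children of size at least $N/(2K)$ whose means differ by at least $|\beta|/2$. Its gain is $\gtrsim N/H$. A split on $W$ has a child made only of rare cases, of which there are at most $2Nq$. By (A.1) and (E1), its gain is $O(NqH^2)=o(N^{1/2})$.

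CART therefore separates all values of $X$ first, and afterwards splits only on $W$. By Lemma A.1, all the later gains are $o(N^{1/2})$.

Pruning maximizes the sum of $(\text{gain}-\lambda)$ over the retained splits. For $\lambda\le N^{1/2}$, the splits with gain above $\lambda$ form a subtree, again by Lemma A.1. Hence

$$d(\lambda)\text{ consists of exactly the splits with gain}>\lambda\qquad(\lambda\le N^{1/2}).\tag{A.5}$$

In particular, $d(N^{1/2})=d_0$.

**The branch below a true leaf.** Fix $\ell$, write $s=s_\ell$, and let $B_0$ be the node $X=\ell$. Let $B_j$ be the child of $B_{j-1}$ that contains the level $W=0$. Let $A_j$ be the other child, and $G_j$ the gain of this split.

There are at most $2s$ rare cases in $B_0$, so $B_j$ is always the larger child. By (E1), every test case with $X=\ell$ follows the path $B_0,B_1,\dots$. By (E1) and (E2),

$$|B_j|=(s/q)(1+O(\delta)),\qquad|\bar\epsilon_{B_j}|\le\delta.\tag{A.6}$$

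**Lemma A.2** (i) For $i\le I$, both $G_{2i-1}$ and $G_{2i}$ equal $s\gamma_i(1+O(H^{-4}))$.

(ii) If $j=2i-1$ with $i\le I$, then $\bar Y_{B_j}-\bar Y_{B_0}=q(\pm a_i+O(H^{-2}))$. For every other $j$ this difference is $O(qH^{-2})$.

(iii) Every split in the branch, except those of $B_0$ and $B_1$, has gain less than $s/10$.

**Proof.** Let $i\le I+1$. Consider the rare cases whose errors lie in an interval with endpoints within $H^{-6}$ of $b_i$ and $b_{i-1}$. By (E3), their number is $s(\pi_i+O(H^{-6}))$ and their errors sum to $s(a_i+O(H^{-6}))$. By (A.1), (A.4) and (A.6), splitting them off from a node $B_j$ that contains them has gain

$$s\gamma_i(1+O(H^{-4})).\tag{A.7}$$

The same holds for the reflected interval.

We show by induction on $j\le2I$ that the rare cases in $B_j$ are those with errors in an interval with endpoints $-v$ and $u$, where

$$|u-b_k|\le H^{-6},\qquad|v-b_{k'}|\le H^{-6},\qquad k+k'=j,\qquad|k-k'|\le1 .$$

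This holds for $j=0$. Suppose that it holds for some $j<2I$, and assume by symmetry that $k\le k'$. The interval $(b_{k+1},u)$ supplies a candidate split, so

$$G_{j+1}\ge s\gamma_{k+1}(1-o(1))\gtrsim sH^{-3}.\tag{A.8}$$

By (A.1) and (E1), it follows that $|A_{j+1}|\gtrsim sH^{-3}/\log^2N$.

Let $\tau$ be the midpoint of the mean errors of the two children. Each rare case has its own level and can be moved alone. Moving a case that is strictly nearer to the other child's mean would lower the RSS (compare Fisher (1958)). So $\tau$ separates the rare cases of the two children.

Suppose first that $A_{j+1}$ has the larger mean. Then $-v<-\delta<\tau<u$, and $A_{j+1}$ corresponds to an interval with endpoints $\tau$ and $u$. By (E1), (E3) and the lower bound on $|A_{j+1}|$, its mean error is $\psi(\tau,u)+O(\delta H^3\log^3N)$. With (A.6), this gives $2\tau=\psi(\tau,u)+o(H^{-6})$. Subtracting $2b_{k+1}=\psi(b_{k+1},b_k)$ and using (A.2), we obtain

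$$2|\tau-b_{k+1}|\le\max\{|\tau-b_{k+1}|,H^{-6}\}+o(H^{-6}).$$

Hence $|\tau-b_{k+1}|\le H^{-6}$.

If $A_{j+1}$ has the smaller mean, the same argument gives $|\tau+b_{k'+1}|\le H^{-6}$. The gain is then $s\gamma_{k'+1}(1+o(1))$, so (A.3) and (A.8) force $k'=k$. This completes the induction, and (A.7) gives (i).

For $j\le2I$, the errors removed by the first $j$ splits sum to $s\{\phi(b_k)-\phi(b_{k'})+O(H^{-6})\}$. The difference $\phi(b_k)-\phi(b_{k'})$ is 0 for even $j$ and $\pm a_i$ for $j=2i-1$. After step $2I$ there remain $O(s/H)$ rare cases, each with error $O(1/H)$. Later splits therefore change the sum by $O(sH^{-2})$. Part (ii) follows from (A.6) and

$$\bar Y_{B_j}-\bar Y_{B_0}=-\frac1{|B_j|}\sum_{B_0\setminus B_j}(\epsilon-\bar\epsilon_{B_0}).$$

Finally, $\mathrm{Var}(Z\mid Z>b_1)=1-2b_1^2$. By (E3), each of $A_1$ and $A_2$ has RSS equal to $s\{\pi_1(1-2b_1^2)+o(1)\}<s/10$. Also $G_3<s/10$ by (i) and (A.3). Lemma A.1 now gives (iii). ∎

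**The pruning sequence.** For leaf $\ell$ and $i\le I$, let $J_{\ell,i}=[G_{2i},G_{2i-1})$. This interval is nonempty by Lemma A.1. By (A.5), the test cases of leaf $\ell$ end in $B_{2i-1}$ exactly when $\lambda\in J_{\ell,i}$.

Every point of $J_{\ell,i}$ equals $Nq\,p_\ell\gamma_i(1+O(H^{-4}))$. Moreover,

$$p_{\ell+1}/p_\ell\ge1+1/(2H^2),\qquad p_K/p_1\le2,\qquad\gamma_i/\gamma_{i+1}\ge9 .$$

So the intervals $J_{\ell,i}$ are pairwise disjoint.

For $\lambda\le N^{1/2}$, let $h_\ell$ be the common value of $d(\lambda)-d_0$ on the test cases with $X=\ell$. Let $e_\ell$ be the $\ell$th unit vector of $\mathbb R^K$. Lemma A.2 gives, in every coordinate,

$$h=q\{w+O(H^{-2})\},\qquad w=\begin{cases}\pm a_ie_\ell&\text{if }\lambda\in J_{\ell,i},\\0&\text{if }\lambda\text{ lies in none of these intervals.}\end{cases}\tag{A.9}$$

In each branch, $G_1$ and $G_2$ exceed $\lambda^\circ$, and all other gains are below it. The trees with $\lambda^\circ\le\lambda\le N^{1/2}$ are therefore $d_0,d_1,\dots,d_{2K}$, where $d_j$ has $j$ splits on $W$. For even $j$ we have $w=0$. For $j=2(K-\ell)+1$ we have $w=\chi_\ell a_1e_\ell$, where $\chi_\ell$ is a sign.

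**The test statistics.** For a test case with $X=\ell$, put $y_i=\epsilon_i-\bar\epsilon_\ell^*$. Let

$$\xi_\ell=\frac{\bar\epsilon_\ell-\bar\epsilon^*_\ell}{\sqrt{1/m_\ell+1/n_\ell}},\qquad\zeta_\ell=\chi_\ell\xi_\ell,\qquad\zeta^*=\max_\ell\zeta_\ell .$$

Whether or not (E1)–(E3) hold, we may define $\chi_\ell$ as the sign of $\bar Y_{B_1}-\bar Y_{B_0}$ in a branch grown from $\{X=\ell\}$, and as $+1$ if that sign is undefined. It is a function of the regressors and the within-leaf learning residuals. Normal residuals are independent of the leaf means. Hence, given regressors with all $n_\ell,m_\ell>0$, the $\zeta_\ell$ are independent standard normal variables.

Take two trees $d,d'$ of the sequence that contain $d_0$, with vectors $h,w$ and $h',w'$. Their loss difference at a test case in leaf $\ell$ is

$$D_i=(h'_\ell-h_\ell)(2y_i-h_\ell-h'_\ell).$$

Put $m=N_1/K$. We have $K\le H$, $\max|\xi_\ell|=O_p(\sqrt{\log N})$ and $q\sqrt m\to0$. So (E2) and (A.9) give, uniformly over such pairs,

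$$\sum D_i=2q\sqrt{m(1+N_1/N)}\,\{\langle w'-w,\xi\rangle+o_p(1)\},\tag{A.10}$$

$$\sum D_i^2=4q^2m\,\{\|w'-w\|^2+o_p(1)\}.$$

Since $(\sum D_i)^2/N_1=o_p(q^2m)$, we conclude that

$$T(d,d')=\sqrt{1+N_1/N}\;\frac{\langle w'-w,\xi\rangle+o_p(1)}{\{\|w'-w\|^2+o_p(1)\}^{1/2}}.\tag{A.11}$$

Now let $d$ be smaller than $d_0$. It gives the same prediction to two values of $X$, so it misses the regression function by at least $|\beta|/2$ at one of them. By (E2), $R(d)-R(d_0)\gtrsim1/H$. Every test loss of every tree is $O(H^2)$. Under either standardization, the statistic comparing $d$ with $\hat d$ is therefore $\gtrsim N^{1/2}H^{-3}$, which exceeds $N^{1/3}$. Such a tree is neither optimal nor accepted by any rule in the theorem.

*For (a).* By (A.10), $N_1\{R(d_0)-R(\hat d)\}=o_p(1)$. The losses of $\hat d$ differ from $\epsilon_i^2$ by $o(1)$ uniformly, so their sample variance tends to 2 in probability. The 1-se rule thus accepts $d_0$.

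*For (b).* Let $\hat w$ be the vector belonging to $\hat d$. Optimality and (A.10) give

$$\langle\hat w,\xi\rangle\ge a_1\zeta^*-o_p(1),\qquad\text{while}\quad\|\hat w\|\le a_1.\tag{A.12}$$

Fix $\eta>0$. By (A.11), outside an event of probability $o(1)$, the tree $d_0$ is rejected whenever $\zeta^*>c/\sqrt{1+r}+\eta$. Letting $\eta\to0$ proves (3.2).

*For (c).* Put $L=\sqrt{2\log K}$. Both $\zeta^*$ and $\max|\xi_\ell|$ equal $L(1+o_p(1))$. Since $a_i\le a_1/3$ for $i\ge2$, (A.12) shows that, with probability tending to one, $\hat d$ is one of $d_1,d_3,\dots,d_{2K-1}$. Its leaf $\hat\ell$ satisfies $\zeta_{\hat\ell}=L(1+o_p(1))$. By (A.11), uniformly in $j$,

$$\frac{T(d_j,\hat d)}{c^*}=\begin{cases}1+o_p(1),&j\text{ even},\\[2pt](1-\zeta_\ell/L)/\sqrt2+o_p(1),&j=2(K-\ell)+1,\ \ell\ne\hat\ell .\end{cases}$$

The case $j=0$ proves every assertion except (3.3).

Let $\kappa<1$, $\theta=1-\sqrt2\kappa$ and $\eta>0$. With probability tending to one, all even trees are rejected. The odd tree of leaf $\ell$ is accepted if $\zeta_\ell>(\theta+\eta)L$, and rejected if $\zeta_\ell<(\theta-\eta)L$. This also covers $\hat\ell$, whose tree is always accepted.

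The odd trees occur in the order $\ell=K,K-1,\dots,1$. In a sequence of independent standard normal variables, the first index at which $xL$ is exceeded is geometric with mean $K^{\max(x,0)^2+o(1)}$. Apply this with $x=\theta\pm\eta$, use $1\le S\le2K$, and let $\eta\to0$. This gives (3.3). ∎

## APPENDIX 2

We prove Theorem 3.2 using two published results.

*Anderson (1955).* Translating a convex set that is symmetric about the origin cannot increase its probability under a centered normal law.

*Bakirov and Székely (2006); see also Ibragimov and Müller (2010), Theorem 1.* Let $x_1,\dots,x_n$, with $n\ge2$, be independent centered normal variables with arbitrary variances. If $\alpha\le\Phi(-\sqrt3)$, then $P\{t(x)>t_{n-1,\alpha}\}\le\alpha$.

This one-sided form follows from their two-sided form by symmetry, and zero variances are covered by taking limits.

**Lemma A.3** Let $g\in\mathbb R^n$ with $n\ge2$. Let $Z\sim N(0,I_n)$ and $\eta\sim N(0,\Sigma)$ be independent, where all eigenvalues of $\Sigma$ are at most $\rho$. Put $x_i=g_i(Z_i+\eta_i-g_i/2)$. Then, for every $c>0$,

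$$P\{t(x)>c\sqrt{1+\rho}\}\le P\{t(g_1Z_1,\dots,g_nZ_n)>c\}.$$

**Proof.** Let $\Delta=\mathrm{diag}(g)$. For a threshold $z>0$, put $\omega=nz^2/(n-1+z^2)$. The inequality $t(\Delta y)>z$ is equivalent to $g'y>\sqrt\omega\,\|\Delta y\|$.

By the Cauchy–Schwarz inequality, this is impossible if $g$ has at most $\omega$ nonzero entries. We may therefore assume that it has more at $z=c\sqrt{1+\rho}$, and hence at all smaller $z$. There is then a unique $\mu=\mu(z)>0$ with

$$\sum_i\frac{g_i^2}{g_i^2+\mu}=\omega .\tag{A.13}$$

The matrix $Q=gg'/\omega-\Delta^2$ has eigenvalue $\mu$, with unit eigenvector $u$ proportional to $(g_i/(g_i^2+\mu))_i$. Note that $g'u>0$. Since $y'Qy\le0$ whenever $g'y=0$, the other eigenvalues are nonpositive. Write them in order as $-\nu_j(z)$, with orthonormal eigenvectors $v_j$, for $1\le j<n$.

The set $\{y'Qy>0\}$ consists of two opposite convex cones, and $g'y$ vanishes on neither. Thus

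$$t(\Delta y)>z\iff u'y>\Big\{\sum_j\frac{\nu_j(z)}{\mu(z)}(v_j'y)^2\Big\}^{1/2}.\tag{A.14}$$

Take $y=Z+\eta-g/2$, and condition on $\eta$ and $u'Z$. By Anderson's inequality, replacing each $v_j'y$ by $v_j'Z$ does not decrease the probability of (A.14). The variable $u'y$ is independent of the $v_j'Z$. It is normal, with negative mean and variance at most $1+\rho$. Hence, for independent standard normal $U_0,\dots,U_{n-1}$,

$$P\{t(x)>z\}\le P\Big[U_0>\Big\{\sum_j\frac{\nu_j(z)}{(1+\rho)\mu(z)}U_j^2\Big\}^{1/2}\Big].\tag{A.15}$$

We next show that $\nu_j(z)/\{z^2\mu(z)\}$ is nondecreasing in $z$. As $z$ increases, $Q$ decreases in the semidefinite order. So each $\nu_j$ is nondecreasing and $\mu$ is nonincreasing. Put $F(\mu)=n^{-1}\sum_i(g_i^2+\mu)^{-1}$. From (A.13) and $z^2=(n-1)\omega/(n-\omega)$,

$$z^2\mu=(n-1)\{1/F(\mu)-\mu\}.$$

The right side is nondecreasing in $\mu$, because $-F'\ge F^2$ by the Cauchy–Schwarz inequality. So $z^2\mu(z)$ is nonincreasing in $z$, which proves the claim.

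At $z=c\sqrt{1+\rho}$, each coefficient in (A.15) is therefore at least $\nu_j(c)/\mu(c)$. With these smaller coefficients, the probability on the right equals $P\{t(\Delta Z)>c\}$, by (A.14). ∎

**Proof of Theorem 3.2.** Rescale so that $\sigma=1$, and condition on all regressors. We may assume that every cell of $\mathcal P$ contains learning cases, since otherwise the event in question is empty. Let $d_0$ predict the learning mean in each cell.

Grow a CART branch from each cell, and prune all the branches at a common penalty $\lambda\ge\lambda_0$. Let $d^{(1)},\dots,d^{(M)}$ be the distinct proper refinements of $d_0$ so obtained. Adding a constant to the responses in a cell changes neither its splits nor their gains. So $M$ and the functions $d^{(k)}-d_0$ depend only on the regressors and the within-cell learning residuals.

Condition on these residuals too. The learning mean errors $\bar\epsilon^*_\ell$ of the cells and the test errors keep their independent normal laws.

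Fix $k$, and let $g_i$ be the value of $d^{(k)}-d_0$ at test case $i$. If that case lies in cell $\ell$, its loss difference is

$$D_i=2g_i(\epsilon_i-\bar\epsilon^*_\ell-g_i/2).$$

The vector with entries $\eta_i=-\bar\epsilon^*_\ell$ has a block diagonal covariance matrix. A cell with $n_\ell$ learning cases and $m_\ell$ test cases contributes a block with largest eigenvalue $m_\ell/n_\ell\le\rho(d_0)$. Lemma A.3 and the Bakirov–Székely inequality give

$$P\big\{T(d_0,d^{(k)})>\sqrt{1+\rho(d_0)}\;t_{N_1-1,\alpha/M}\big\}\le\alpha/M .$$

The conditional probability that this happens for some $k$ is at most $\alpha$, and so is the unconditional probability.

Suppose now that $d_0=d(\lambda_1)$ belongs to the pruning sequence. For $\lambda\le\lambda_1$, the tree $d(\lambda)$ contains $d_0$, so it is found by pruning the branches separately. For $\lambda\ge\lambda_1$, separate pruning returns $d_0$. The larger members of the sequence are thus exactly $d^{(1)},\dots,d^{(M)}$, and $M(d_0)=M$.

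If the corrected rule selects one of them, then $T(d_0,\hat d)>c_\alpha(d_0)$. Since $\hat d$ is always accepted, it is at least as large as the selected tree, so it is some $d^{(k)}$. This event has just been shown to have probability at most $\alpha$. ∎
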